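# The domain of strong patterns in logical analysis of data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier built from patterns can classify only the points that its patterns cover. The positive and negative prime patterns of a binary data set with $n$ attributes are known to cover all $2^n$ points of the cube. We ask how many points are covered by the strong patterns, i.e., those whose sets of covered observations are maximal under inclusion. We show that the minimum over all data sets has order exactly $n^2$: it is at most $16n^2$, and at least $n^2/200$ for all sufficiently large $n$. For data sets from which no attribute can be removed, the number can still be $O(n^3)$. For data sets with at most $N\le 2n$ observations, its minimum is $2^{n-N/2+O(N^{2/3})}$. Finally, for every $\varepsilon>0$ and all sufficiently large $n$, we construct a distribution and a sample size $M\ge 2^{n/\log n}$ for which, with probability at least $1-\varepsilon$, a new observation is covered by no strong pattern of the sample.

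*Keywords:* Strong patterns; Unclassified observations; Partially defined Boolean functions; Extremal combinatorics

## 1. Introduction

Suppose that we are given binary vectors labelled positive or negative, and wish to predict the label of a new vector. In the logical analysis of data (LAD) [5,6,10], a prediction has to be supported by a "pattern", i.e., a conjunction of attribute values that occurs in one class and never in the other. A new vector which displays none of the available patterns remains unclassified.

Hammer, Kogan, Simeone and Szedmák [8] compared patterns by means of several preferences. They called a pattern "strong" if no other pattern is supported by a strictly larger set of observations, in the sense of inclusion. Their experiments favored strong patterns over the traditional prime ones, largely because fewer observations were left unclassified: at most 7.7% by their strong prime theories, against up to 61.1% by their prime theories. Strong patterns have since been compared experimentally [1] and generated by integer programming [11]. The complexity of counting the closely related minimal hypotheses of concept lattices is studied in [9].

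A point may be unclassified simply because the theory omits a pattern that covers it. For prime patterns this is the only possible reason. Indeed, Boros et al. [4] proved that every data set has a "bi-theory", and it follows that every point of the cube is covered by some prime pattern. To our knowledge, the corresponding question for strong patterns has not been asked: *if all the strong patterns of both signs are used, how many points are certain to be covered?* The main result of this paper is that for $n$ attributes the answer is $\Theta(n^2)$.

Section 2 fixes the terminology, and Section 3 introduces the "domain" of the strong patterns. In Section 4 we construct data sets whose domain has at most $16n^2$ points. We also treat data sets without redundant attributes, and data sets with few observations. Section 5 proves the matching lower bound for large $n$. In Section 6 we show that, for a suitable distribution, the domain can also miss almost all new observations, although the sample has nearly exponential size.

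## 2. Notation and terminology

A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$, not both empty. The elements of $T$ and $F$ are the *positive* and *negative observations*.

We identify a *term*, i.e., a consistent and possibly empty conjunction of literals, with the subcube of the points it *covers*. In a term, each variable is *fixed* to 0, fixed to 1, or *free*. The smallest subcube containing a non-empty set $S$ is denoted by $[S]$. The *weight* of a point is its number of ones, and $e_v$ is the unit vector of the variable $v$. We write $\log$ for the binary logarithm.

A *positive pattern* is a term $P$ which meets $T$ and avoids $F$. Its *coverage* is $\mathrm{Cov}(P)=P\cap T$. As in [8], $P$ is

- *prime* if no positive pattern properly contains it;
- *spanned* if $P=[\mathrm{Cov}(P)]$;
- *strong* if no positive pattern $P'$ has $\mathrm{Cov}(P')\supsetneq \mathrm{Cov}(P)$.

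The same notions for negative patterns are obtained by exchanging $T$ and $F$.

**Example 2.1.** Let $T=\{1000,0100\}$ and $F=\{0010,0001\}$. The only strong patterns are $\bar x_3\bar x_4$ and $\bar x_1\bar x_2$, which together cover 7 of the 16 points. The other 9 points are covered by the prime patterns $x_1,x_2,x_3,x_4$, none of which is strong.

## 3. The domain of strong patterns

**Definition 3.1.** The *domain* $\mathrm{Dom}(T,F)$ is the union of all strong positive and strong negative patterns of $(T,F)$. We denote by $\mu(n)$ the least size of the domain of a pdBf of $n$ variables.

The discriminant used in [8] is a weighted sum of patterns. If these patterns are strong, it vanishes outside the domain, however the patterns and weights are chosen.

For comparison, let us recall why the prime patterns cover the cube (cf. [4]). If $Y$ is an observation nearest to a point $X$, then $[\{X,Y\}]$ contains no other observation. It is therefore a pattern, and it lies in a prime one.

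**Lemma 3.2.** *In every pdBf the following hold.*

(a) *Every strong pattern is contained in a strong prime pattern of the same sign.*

(b) *If $S$ is a non-empty set of observations of one sign, and $[S]$ contains no observation of the other sign, then $[S]$ is contained in a strong prime pattern. In particular, every observation is covered by a strong prime pattern.*

(c) *If the variable $v$ is fixed in a prime pattern $P$, then some observation of the opposite sign violates the literal of $v$ and no other literal of $P$.*

**Proof.** A prime pattern containing a strong pattern has the same coverage, which proves (a). In (b), $[S]$ is a pattern. Among the patterns covering $S$, one of maximal coverage is strong and contains $[S]$, so (a) applies. For (c), deleting the literal of $v$ gives a term which is not a pattern, and which therefore covers an observation of the opposite sign. □

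An observation as in (c) will be called a *witness* of $P$ for $v$. Witnesses of $P$ for different variables are different.

## 4. Data sets with small domains

### 4.1. A quadratic construction

Let $m\ge2$, and call a vector of $\{0,1\}^m$ *even* or *odd* according to its weight. We shall use two facts: the odd vectors lie in no proper subcube, and every subcube with at least two points contains an odd vector.

Let $h$ be a mapping from a finite set $V$ to the even vectors. We write points as $(x,y,s;z)$, where $x,y\in\{0,1\}^m$, $s\in\{0,1\}$ and $z\in\{0,1\}^V$, and put

$$
\begin{aligned}
T&=\{(x,y,0;0): x\text{ odd}\}\ \cup\ \{(x,h(v),1;e_v): v\in V,\ x\text{ even},\ x\ne h(v)\},\\
F&=\{(x,y,1;0): y\text{ odd}\}\ \cup\ \{(h(v),y,0;e_v): v\in V,\ y\text{ even},\ y\ne h(v)\}.
\end{aligned}\tag{1}
$$

Exchanging $x$ with $y$ and complementing $s$ exchanges $T$ with $F$.

**Lemma 4.1.** *The strong positive patterns of* (1) *are exactly*

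$$H=\{s=0,\ z=0\}\qquad\text{and}\qquad R_a=\{y=a,\ z_v=0\text{ whenever }h(v)\neq a\},\quad a\in h(V).$$

*Each of them is both prime and spanned.*

**Proof.** Clearly $H$ avoids $F$. So does $R_a$: a negative observation with $y=a$ has the form $(h(v),a,0;e_v)$ with $h(v)\ne a$. Every free variable of $H$ or $R_a$ takes both values on the corresponding coverage, so these patterns are spanned.

They are also prime. Freeing $s$ in $H$, or a component of $y$ in $R_a$, admits a negative observation with $z=0$. Freeing a fixed variable $z_v$ admits a negative observation $(h(v),y,0;e_v)$, with $y=a$ in the case of $R_a$. A pattern which is prime and spanned is strong [8, Theorem 4.10].

Conversely, let $P$ be a strong positive pattern. If all the observations it covers have $z=0$, then $\mathrm{Cov}(P)\subseteq\mathrm{Cov}(H)$. Otherwise $P$ covers some $(x,a,1;e_v)$ with $a=h(v)$. Every positive observation with $y\ne a$ has $z_v=0$. If $P$ covered such an observation, it would contain $(x,b,1;0)\in F$ for some odd $b$. Hence $\mathrm{Cov}(P)\subseteq\mathrm{Cov}(R_a)$.

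Since $P$ is strong, it has the same coverage as one of the listed patterns. That pattern is contained in $P$ because it is spanned, and equals $P$ because it is prime. □

**Theorem 4.2.** *For every $n\ge1$, $\mu(n)\le16n^2$.*

**Proof.** The bound is trivial for $n\le4$. For $n\ge5$, let $m\ge2$ be the least integer with $n\le 2m+1+2^m$, and let $q=2^{m-1}$ be the number of even vectors. Put $|V|=n-2m-1$. Then $q\le n$ and $0\le|V|\le2q$. Choose $h$ so that the numbers $t_a=|h^{-1}(a)|$ are as equal as possible.

There are $8q^2$ points with $z=0$. By Lemma 4.1 and symmetry, every other point of the domain has $z$ supported in a single set $h^{-1}(a)$, and has $x=a$ or $y=a$. Therefore

$$|\mathrm{Dom}(T,F)|\le 8q^2+8q\sum_a(2^{t_a}-1).$$

If $|V|\le q$, the sum equals $|V|$, and the right-hand side is at most $16q^2$. Otherwise the sum equals $2|V|-q$, and the right-hand side equals $16q|V|$. □

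Note that every strong pattern in this example has $n-O(\log n)$ literals. Moreover, the strong prime and the strong spanned patterns coincide, so the choice between the two refinements proposed in [8] makes no difference here.

### 4.2. Irredundant data sets

Implementations of LAD usually discard redundant attributes before generating patterns [5]. Let us call a pdBf *irredundant* if, for each variable, some positive and some negative observation differ in that variable only. The pdBf (1) is not irredundant when $V\neq\emptyset$. However, irredundancy does not prevent the domain from having polynomial size.

**Theorem 4.3.** *For every $n\ge6$ there is an irredundant pdBf of $n$ variables whose domain has $O(n^3)$ points.*

**Proof.** Let $m\ge2$ be the least integer with $n\le2m+2+2^{m-1}$, so that $2^m=O(n)$. Let $V$ be a set of $n-2m-2$ even vectors. We write points as $(x,y,s,d;z)$, where $d$ is one more binary variable. The observations are listed in Table 1, in which $u,v$ are distinct elements of $V$ and $\oplus$ is addition modulo 2.

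*Table 1. An irredundant pdBf*

| $z$ | Positive if | Negative if |
|---|---|---|
| $0$ | ($y$ odd, $s=1$) or ($x,y$ even, $d=0$) | ($x$ odd, $s=0$) or ($x,y$ even, $d=1$) |
| $e_u$ | $x$ odd, $s=0$ | $y$ odd, $s=1$ |
| $e_u+e_v$ | $y=u\oplus v$, $x$ even, $x\ne y$, $s=d=1$ | $x=u\oplus v$, $y$ even, $y\ne x$, $s=d=0$ |

Exchanging $x$ with $y$ and complementing $s$ and $d$ exchanges the signs. Moreover,

$$\text{replacing } z\ne0 \text{ by } 0 \text{ in an observation gives an observation of the opposite sign.}\tag{2}$$

Irredundancy follows from (2) for the variables $z_u$, and from the first row of the table for the others.

Let $P$ be a strong positive pattern, and suppose first that it covers an observation with $z\neq0$. By (2), some $z_u$ is fixed to 1 in $P$. Consider the spanned positive patterns

$$H_u=\{s=0,\ z=e_u\},\qquad R_{uv}=\{y=u\oplus v,\ z\in\{e_u,e_u+e_v\}\}.$$

They are prime, with witnesses in the first row of the table for $z_u$, in the second row for $s$ or $y$, and in the third row for the other fixed components of $z$.

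If $P$ covers no observation of the third row, then $\mathrm{Cov}(P)\subseteq\mathrm{Cov}(H_u)$. Suppose that it covers one with $z=e_u+e_v$. A covered observation with $y\neq u\oplus v$ would have $z_v=0$, and $P$ would then contain a negative observation with $z=e_u$. Hence $\mathrm{Cov}(P)\subseteq\mathrm{Cov}(R_{uv})$. As in Lemma 4.1, $P$ equals $H_u$ or some $R_{uv}$.

Suppose next that all the observations covered by $P$ have $z=0$. We claim that one of them has $y$ odd and $s=1$. Otherwise they all have $x,y$ even and $d=0$. If they share one value $x=a$, the pattern $\{x=a,\ d=0,\ z=0\}$ has a strictly larger coverage. If they do not, then $P$ contains points with $x$ odd and $z=0$, so $s$ is fixed to 1 in $P$. In this case $\{s=1,\ d=0,\ z=0\}$ has a strictly larger coverage. This proves the claim. The second row of the table now shows that no $z_u$ is free in $P$.

By symmetry, every point of the domain either has $z$ of weight at most 1, or has $z=e_u+e_v$ and $u\oplus v\in\{x,y\}$. The number of such points is at most $(n+1)2^{2m+2}+\binom n2 2^{m+3}=O(n^3)$. □

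### 4.3. Data sets with few observations

Let $\mu(n,N)$ be the least size of the domain of a pdBf with $n$ variables and at most $N$ observations. The next theorem shows that $(2-o(1))n$ observations are necessary, and $2n$ are sufficient, for a domain of size $2^{o(n)}$.

**Theorem 4.4.** *For $2\le N\le2n$,*

$$n-N/2\ \le\ \log\mu(n,N)\ \le\ n-N/2+O(N^{2/3}).$$

**Proof.** Suppose, without loss of generality, that $|F|\le|T|$. By Lemma 3.2(c), a strong prime positive pattern has at most $|F|\le N/2$ literals. This gives the lower bound.

For the upper bound we may assume that $N$ is large. Let $g=\lceil N^{1/3}\rceil\ge3$, and split a set $V$ of size $\lfloor N/2\rfloor-g^2$ into nearly equal groups $V_1,\dots,V_g$. For points $(x,y;z)$ with $x,y\in\{0,1\}^g$ and $z\in\{0,1\}^V$, put

$$T=\{(e_a+e_b,0;0):a\ne b\}\cup\{(0,e_a;e_v):1\le a\le g,\ v\in V_a\}.$$

Let $F$ be obtained from $T$ by exchanging $x$ and $y$. There are at most $N$ observations and at most $n$ variables. Any remaining variables are set to 0 in all observations.

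Let $P$ be a strong positive pattern. If all the observations it covers have $z=0$, it has the same coverage as the pattern $\{y=0,\ z=0\}$. Otherwise it covers some $(0,e_a;e_v)$. It then covers no $(0,e_b;e_{v'})$ with $b\ne a$, since $(0,e_a+e_b;0)\in F$. It covers no $(e_a+e_b,0;0)$ either, since $(e_a,0;e_v)\in F$. Hence it has the same coverage as the pattern

$$\{x_a=0,\quad y_b=0\text{ for }b\ne a,\quad z_{v'}=0\text{ for }v'\notin V_a\}.$$

In both cases $P$ contains $(e_b,0;0)$ for all $b$ with at most one exception. For each such $b$, the negative observations $(e_b,0;e_{v'})$ force all $z_{v'}$ with $v'\in V_b$ to be fixed to 0. By symmetry, the domain has at most $g\,2^{n-|V|+\lceil|V|/g\rceil}$ points, as required. □

## 5. A lower bound on the size of the domain

In this section we prove that the order of magnitude in Theorem 4.2 is best possible. We first show that, near a fixed observation, most variables are never fixed to 1 in a strong prime pattern. We then deduce that many of these variables are free in large patterns, and count the points of these patterns.

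We shall use the reverse Sauer inequality of Bollobás, Leader and Radcliffe [2,3], whose short proof we recall.

**Lemma 5.1.** *For $U\subseteq\{0,1\}^n$, at most $|U|$ different sets occur as the set of free variables of a subcube contained in $U$.*

**Proof.** Let $U_0,U_1\subseteq\{0,1\}^{n-1}$ be the sections of $U$ along the last variable. A set not containing this variable occurs for $U_0\cup U_1$. A set containing it occurs, after its deletion, for $U_0\cap U_1$. By induction on $n$, there are at most $|U_0\cup U_1|+|U_0\cap U_1|=|U|$ sets. □

In Lemmas 5.2–5.6 we assume that $n$ is sufficiently large, and that $U=\mathrm{Dom}(T,F)$ satisfies

$$|U|<n^2/200.\tag{3}$$

Let $\mathscr P$ be the family of strong prime patterns of both signs, and put

$$k=\lceil2\log n\rceil,\qquad r=k^2+k.$$

By (3), every member of $\mathscr P$ has fewer than $k$ free variables. After complementing variables, we may assume that the origin is an observation.

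The *height* of a pattern is the number of variables fixed to 1 in it. A pattern covering a point of weight $w$ has height at most $w$. If $P\in\mathscr P$ has height at most $w$, then its points and its witnesses have weight at most $w+k$, and all but at most $w+k$ variables are fixed to 0 in it.

A *star* $(X,I)$ consists of a point $X$ and a non-empty set $I$ of variables equal to 0 in $X$, such that the points $X+e_v$, $v\in I$, are observations of one sign. We call this the sign of the star.

### 5.1. Variables fixed to 1 near the origin

Call a point *low* if its weight is at most $r+4k$. A pair of variables is *locked* if both are fixed to 1 in a single member of $\mathscr P$ of height at most $r+3k$. It is *crowded* if more than $n^{1/4}$ low points of $U$ have both variables equal to 1.

**Lemma 5.2.** *There are $O(n\log^4n)$ locked pairs and $O(n^{7/4}\log^4n)$ crowded pairs.*

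**Proof.** A low point has $O(\log^4n)$ pairs of ones, so the low points of $U$ have $O(n^2\log^4n)$ pairs of ones in total. A crowded pair is counted more than $n^{1/4}$ times. A locked pair is counted at least $n/2$ times, namely in the witnesses of its pattern for the variables fixed to 0. □

**Lemma 5.3.** *Let $(X,I)$ be a star with $|I|\ge n^{2/3}$, where $X$ has weight at most $r+2k$. Then $X$ is an observation whose sign is opposite to that of the star.*

**Proof.** By Turán's theorem, a graph with $p$ vertices and $e$ edges has an independent set of size at least $p^2/(2e+p)$. By Lemma 5.2, $I$ therefore has a subset of size $\Omega(n^{1/3}/\log^4 n)$ containing no locked pair. Let $J$ consist of $k$ of its elements.

The subcube $[\{X+e_v:v\in J\}]$ has $k$ free variables, so it lies in no member of $\mathscr P$. By Lemma 3.2(b), it contains an observation $Y=X+\sum_{v\in J'}e_v$, with $J'\subseteq J$, of the sign opposite to that of the star.

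Suppose that $J'\neq\emptyset$. A pattern $B\in\mathscr P$ covering $Y$ has height at most $r+3k$, so at most one variable of $J'$ is fixed in $B$. Then $B$ covers $X+e_v$ for some $v\in J'$, which is impossible. Hence $Y=X$. □

Let $Z$ be the set of variables fixed to 1 in some member of $\mathscr P$ of height at most $r$. Let $Z_0$ be the set of variables $u$ fixed to 1 in some $P_u\in\mathscr P$ which has height at most $r+k$ and at most $4n^{1/4}$ points. Choose one such $P_u$ for each $u\in Z_0$, and put

$$U^*=U\cup\{X-e_u:u\in Z_0,\ X\in P_u\}.$$

Let $G$ be the graph on the variables in which $u$ and $v$ are adjacent if $U^*$ contains a subcube whose free variables are $u$ and $v$. By Lemma 5.1,

$$|E(G)|\le|U^*|\le n^2/200+4n^{5/4}.\tag{4}$$

A variable is *light* if it lies outside $Z$ and has degree less than $n/24$ in $G$.

**Lemma 5.4.** *At least $3n/4$ variables are light.*

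**Proof.** We first show that all but $o(n^2)$ of the pairs meeting $Z\cup Z_0$ are edges of $G$.

Let $u\in Z_0$. For every $v$ fixed to 0 in $P_u$, choose a witness $X_v+e_v$, where $X_v\in P_u$. Grouping these variables by the point $X_v$ gives at most $4n^{1/4}$ stars. All but at most $4n^{11/12}$ of these variables therefore belong to stars of size at least $n^{2/3}$.

Take such a $v$ for which $\{u,v\}$ is not locked, and let $B\in\mathscr P$ cover $X_v+e_v$. By Lemma 5.3, $X_v\notin B$, so $v$ is fixed to 1 in $B$. Since $B$ has height at most $r+2k$, the variable $u$ must be free in $B$. The four points

$$X_v,\qquad X_v+e_v,\qquad X_v+e_v-e_u,\qquad X_v-e_u$$

thus lie in $U^*$, and $\{u,v\}$ is an edge. By Lemma 5.2, this accounts for all but $o(n^2)$ of the pairs meeting $Z_0$.

Now let $u\in Z\setminus Z_0$ be fixed to 1 in a pattern $P\in\mathscr P$ of height at most $r$. Let $v\notin Z_0$ be fixed to 0 in $P$, with $\{u,v\}$ not crowded. A pattern $B\in\mathscr P$ covering a witness of $P$ for $v$ has height at most $r+k$. Its points are low, and at least a quarter of them have both $u$ and $v$ equal to 1. Hence $|B|\le4n^{1/4}$. As $u,v\notin Z_0$, both variables are free in $B$, and $\{u,v\}$ is an edge. Again only $o(n^2)$ pairs have been left out.

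It follows that only $o(n)$ variables of $Z$ have degree less than $n/24$. By (4), at most $0.24n+o(n)$ variables have degree at least $n/24$. All remaining variables are light. □

### 5.2. Patterns with light free variables

Let $L(P)$ be the set of light variables which are free in $P$. Since light variables lie outside $Z$, we have the following property:

$$\text{if }P\in\mathscr P\text{ covers a point }Y\text{ of weight at most }r,\text{ then all light variables equal to 1 in }Y\text{ lie in }L(P).\tag{5}$$

**Lemma 5.5.** *Let $(X,I)$ be a star in which $X$ has weight at most $r-k$ and $I$ consists of at most $k$ light variables. Then some $B\in\mathscr P$ covers all the points $X+e_v$, $v\in I$, and satisfies $I\subseteq L(B)$.*

**Proof.** Let $Y=X+\sum_{v\in J}e_v$ be an observation, where $J\subseteq I$. If $J\ne\emptyset$, then by (5) a member of $\mathscr P$ covering $Y$ also covers $X+e_v$ for $v\in J$. If $J=\emptyset$, then by (5) a member covering some $X+e_v$ also covers $Y$. In both cases $Y$ has the sign of the star. Lemma 3.2(b) now provides $B$, and (5) gives $I\subseteq L(B)$. □

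**Lemma 5.6.** *For at least $3n/8$ light variables $u$, there is a pattern $P\in\mathscr P$ of height at most $r$ such that $u\in L(P)$ and $|P|\ge n|L(P)|/21$.*

**Proof.** For a light variable $v$ and $1\le j\le k$, let

$$t_j(v)=\max\{|L(P)|:\ P\in\mathscr P\text{ has height at most }jk,\ v\in L(P)\}.$$

Such a pattern exists. Indeed, take a member of $\mathscr P$ covering the origin. If $v$ is not free in it, apply (5) to a member covering its witness for $v$.

Let $\tau_j$ be the lower median of the values $t_j(v)$. Since $1\le\tau_1\le\dots\le\tau_k\le k-1$, there is a $j<k$ with $\tau_j=\tau_{j+1}=:\tau$. By Lemma 5.4, at least $3n/8$ light variables $u$ satisfy $t_j(u)\ge\tau$. Fix one of them, let $P$ attain $t_j(u)$, and put $t=|L(P)|\ge\tau$.

Let $W$ be the set of light variables $v\notin L(P)$ with $t_{j+1}(v)\le\tau$. Then $|W|\ge3n/8-k\ge n/3$. Every $v\in W$ is fixed to 0 in $P$. Choose for it a witness $X_v+e_v$, where $X_v\in P$. This witness has weight at most $(j+1)k\le r-k$.

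No point occurs as $X_v$ for more than $\tau$ variables $v\in W$. Otherwise, Lemma 5.5 applied to $\tau+1\le k$ of them would give a pattern of height at most $(j+1)k$ in which they are all free. This contradicts $t_{j+1}(v)\le\tau$. Denoting by $a(X)$ the number of light variables equal to 1 in $X$, we obtain

$$\sum_{v\in W}4^{-a(X_v)}\ \le\ t\sum_{X\in P}4^{-a(X)}\ =\ t\,|P|\,(5/8)^t.\tag{6}$$

On the other hand, a light variable equal to 1 in $X_v$ belongs to $L(P)$. It is also adjacent to $v$ in $G$, by (5) applied to a pattern covering $X_v+e_v$. Hence $\sum_{v\in W}a(X_v)\le tn/24$, and the average of $a(X_v)$ over $W$ is at most $t/8$. By convexity, the left-hand side of (6) is at least $(n/3)4^{-t/8}$.

Since $(8/5)4^{-1/8}>4/3$, we conclude that

$$|P|\ \ge\ \frac n{3t}\left(\frac43\right)^t\ \ge\ \frac{nt}{21}.$$

The last inequality holds because $(4/3)^t/t^2$ is minimized over the positive integers at $t=7$, where it exceeds $1/7$. □

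**Theorem 5.7.** *For all sufficiently large $n$,*

$$n^2/200\ \le\ \mu(n)\ \le\ 16n^2.$$

**Proof.** In view of Theorem 4.2, it suffices to derive a contradiction from (3). Let each $X\in U$ with $a(X)\ge1$ divide one unit of charge equally among its light variables equal to 1. The total charge is at most $|U|$.

Let $u$ and $P$ be as in Lemma 5.6. The light variables outside $L(P)$ are fixed to 0 in $P$, and at least half of the points of $P$ carry a charge. By symmetry, $u$ receives at least $|P|/(2|L(P)|)\ge n/42$ from these points. Therefore

$$|U|\ \ge\ \frac{3n}8\cdot\frac n{42}\ =\ \frac{n^2}{112},$$

contradicting (3). □

## 6. Unclassified random observations

A small domain would be harmless if new observations nearly always fell inside it. We now show that they need not do so, even when they are drawn from the same distribution as the data. A similar failure is known for a different kind of classifier, which abstains unless all consistent hypotheses agree [7].

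We begin with a pdBf $\Gamma$ of constant size. Let $\ell\ge3$, and let $A=A_1\cup A_2$, where $A_1$ and $A_2$ are disjoint sets of size $\ell^2$. The positive observations of $\Gamma$ are the elements of $A$ and one further element $p$. The negative observations are $q_0$ and $q_1$. We define each variable by listing the observations on which it equals 1:

- $\alpha_S$ equals 1 on $S\cup\{p,q_1\}$, for every $S\subseteq A$ with $|S|=3\ell$;
- $\beta_i$ equals 1 on $A_i\cup\{p\}$, for $i=1,2$;
- $\gamma$ equals 1 on $q_1$ only.

Different observations receive different vectors, and $q_0$ is the zero vector. For $Y\subseteq A$, let $\Gamma_Y=(Y\cup\{p\},\{q_0,q_1\})$.

**Lemma 6.1.** (a) *Every strong pattern of $\Gamma$ covers $p$ or $q_0$.*

(b) *If $|Y|\ge3\ell$ and $|Y\cap A_i|<3\ell$ for $i=1,2$, then no strong pattern of $\Gamma_Y$ covers an element of $A\setminus Y$.*

**Proof.** Let $Y\subseteq A$ be arbitrary. In order to exclude $q_0$, a positive pattern of $\Gamma_Y$ must contain a literal $\alpha_S$ or $\beta_i$. Its coverage is then contained in that of the positive pattern $\alpha_S\bar\gamma$ or $\beta_i$, each of which covers $p$. The negative pattern $\bar\beta_1\bar\beta_2$ covers both $q_0$ and $q_1$, so every strong negative pattern does too. Taking $Y=A$ proves (a).

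Under the assumptions of (b), $Y$ meets both $A_1$ and $A_2$. The only literals satisfied by both $q_0$ and $q_1$ are $\bar\beta_1$ and $\bar\beta_2$, and both are needed to exclude $Y$. Thus the only strong negative pattern is $\bar\beta_1\bar\beta_2$, which avoids $A$.

The maximal positive coverages are the sets $S\cup\{p\}$ with $S\subseteq Y$ and $|S|=3\ell$. Such a set $S$ meets both $A_1$ and $A_2$, so the only variable equal to 1 throughout $S$ is $\alpha_S$. A pattern with this coverage therefore contains the literal $\alpha_S$, and avoids $A\setminus Y$. □

**Theorem 6.2.** *For every $\varepsilon>0$ and every sufficiently large $n$, there are a Boolean function $f$, a probability distribution on $\{0,1\}^n$, and an integer $M\ge2^{n/\log n}$ with the following property. If $M+1$ points are drawn independently and labelled by $f$, then with probability at least $1-\varepsilon$ the last point lies outside the domain of the pdBf formed by the first $M$ points.*

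**Proof.** Fix $\ell$ sufficiently large in terms of $\varepsilon$, and let $c=2\ell^2+3$ be the number of observations of $\Gamma$. We write points as $(z,\xi)$, where $\xi$ consists of the variables of $\Gamma$, and $z$ of the remaining $n'=n-O(1)$ variables. Put

$$w=\left\lfloor\frac n{10c\ln n}\right\rfloor,\qquad K=\binom{n'}w.$$

The distribution is supported on the points $(z,\xi)$ in which $\xi$ is an observation of $\Gamma$ and $z$ has weight $w$, $w-1$ or $w-2$. The function $f$ gives such a point the sign of $\xi$, except that the sign is reversed when $z$ has weight $w-1$. Elsewhere $f$ is arbitrary.

If $z$ has weight $w$, we assign to $(z,\xi)$ the mass $2/\ell$ for $\xi\in A$, and the mass $\lceil\ln\ell\rceil$ for $\xi\in\{p,q_0,q_1\}$. Every other point of the support receives the mass $\lceil3\ln n\rceil$. Let $M$ be the total mass, which is an integer, and let the probability of a point be its mass divided by $M$. A point of mass $\omega$ is then absent from the sample with probability at most $e^{-\omega}$, and present with probability at most $\omega$.

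For large $n$ we have $M\ge K\ge(n'/w)^w\ge2^{n/\log n}$. The two lower layers have total mass at most

$$2K\,\frac w{n'-w+1}\,c\,\lceil3\ln n\rceil\ \le\ K.$$

Hence, with probability $1-O(\ell^{-1}\ln\ell)$, the last point is $(z,\xi)$ with $z$ of weight $w$ and $\xi\in A$. Fix such a point, and let $Y$ be the set of those $\eta\in A$ for which $(z,\eta)$ is in the sample. Consider the following events:

(i) $\xi\notin Y$, and the sample contains $(z,p)$, $(z,q_0)$ and $(z,q_1)$;

(ii) the sample contains every point $(z',\eta)$ of the support with $z'\le z$ and $z'\ne z$;

(iii) $Y$ satisfies the assumptions of Lemma 6.1(b).

Event (i) fails with probability at most $5/\ell$, and event (ii) with probability at most $cn^2\cdot n^{-3}$.

For (iii), the number of draws in $\{z\}\times A_i$ is binomial with mean $2\ell$. By Chebyshev's inequality, with probability $1-O(1/\ell)$ both of these numbers lie strictly between $7\ell/4$ and $3\ell$. The expected number of pairs of draws giving the same point of $\{z\}\times A$ is at most 4. So, with probability at least $1-8/\ell$, there are fewer than $\ell/2$ such pairs. Together these two facts imply (iii).

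The total probability of failure is less than $\varepsilon$ for large $\ell$ and $n$. It remains to show that, under (i)–(iii), no strong pattern covers $(z,\xi)$. Suppose that $P=C\times Q$ is such a pattern, where $C$ and $Q$ are subcubes in the two groups of variables.

Assume first that all the ones of $z$ are fixed in $C$. Then every observation covered by $P$ has first component $z$, and $Q$ is a pattern of $\Gamma_Y$. It is strong, because a pattern $Q'$ of larger coverage would give the pattern $\{z\}\times Q'$, whose coverage is larger than that of $P$. Since $Q$ covers $\xi\notin Y$, this contradicts Lemma 6.1(b).

Otherwise some variable $i$ with $z_i=1$ is free in $C$. Put $z'=z-e_i$. No second such variable $j$ is free, since $(z',\xi)$ and $(z'-e_j,\xi)$ are observations of opposite signs. Thus every $z''\in C$ satisfies $z''\ge z'$. Furthermore, $P$ covers no observation $(z'',\eta)$ with $z''$ of weight $w$, since it would also cover the opposite observation $(z',\eta)$.

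Every observation covered by $P$ therefore has first component $z'$. By (ii), the observations with this first component form a full copy of $\Gamma$ with the signs reversed. As before, $Q$ is a strong pattern of this copy. By Lemma 6.1(a) it covers some $\eta\in\{p,q_0\}$. But then $P$ covers both $(z,\eta)$ and $(z',\eta)$, which have opposite signs. This contradiction completes the proof. □

## 7. Conclusions

Replacing a pattern by a strong one never loses an observation of the data set, but it may lose many other points. We have determined how large this loss can be. The prime patterns always cover all $2^n$ points, whereas the least number of points covered by the strong patterns is $\Theta(n^2)$. The domain can remain polynomial for irredundant data, and subexponential with only $2n$ observations. For suitable distributions and sample sizes, it can also have arbitrarily small probability.

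These are worst-case results about patterns that cover no observation of the opposite sign, and they do not conflict with the experiments of [8]. They show that the low rates of unclassified observations reported there depend on the data. A classifier that must support every answer by a pattern has, in general, to admit patterns which are not strong.

Two questions remain open. For irredundant pdBfs, Theorems 4.3 and 5.7 place the least size of the domain between $\Omega(n^2)$ and $O(n^3)$, and we do not know its order. We also do not know whether the sample size in Theorem 6.2 can be raised to $2^{\Omega(n)}$.
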